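# Limits of Scalarization for Generalized Well-Posedness of Set Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Li and Teo characterized the generalized well-posedness of a set optimization problem by a scalar problem whose objective is an infimum over the unknown set of minimizers. This paper studies how far that dependence can be removed, for Lipschitz compact-valued mappings from a complete separable metric space $X$ into $R^m$, $m\ge2$. First, an explicit scalar problem not involving the minimizers is shown to be generalized well-posed exactly when the set problem is generalized well-posed and has the domination property. Then, with no domination assumption, a scalarization that is Borel measurable in the data and the variable is shown to exist if and only if $X$ is σ-compact. For convex problems on a separable Banach space, one exists if and only if the space is reflexive. Both obstructions occur for mappings whose values are plane segments and which have at most two minimizers. Finally, the exact descriptive complexity of generalized well-posedness is found for every uncountable $X$.

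**Keywords:** Well-posedness; Set optimization; Scalarization; Domination property; Projective sets.

## 1 Introduction

The theory of well-posed scalar problems goes back to Tykhonov [1] and is presented in the book of Dontchev and Zolezzi [2]. For vector problems, Bednarczuk [3] studied notions in which minimizing sequences are measured against the whole efficient set. Miglierina, Molho and Rocca [4] related several vector notions to the well-posedness of scalar problems.

In set optimization, which is due to Kuroiwa [5], the values of a set-valued mapping are compared as sets. Zhang, Li and Teo [6] defined pointwise, generalized and extended $k_0$-well-posedness for such a problem $(X,I)$. They scalarized all three notions with the function $G_e$ of Hernández and Rodríguez-Marín [7]. The three scalar objectives in [6, Theorem 3.1] are
$$G_e(I(\cdot),I(v)),\qquad \inf_{v\in\operatorname{argmin}(X,I)}G_e(I(\cdot),I(v)),\qquad -\inf_{x\in X}G_e(I(x),I(\cdot)).$$
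When $I$ is continuous and $X$ is separable, the first and the third are obtained from the data by countably many operations. The second requires the set of all minimizers, as do the other criteria for generalized well-posedness in [6].

The pointwise theory was developed further by Gutiérrez, Miglierina, Molho and Novo [8] and by Long, Peng and Peng [9]. Global notions were studied by Long and Peng [10], by Crespi, Kuroiwa and Rocca [11], and by Crespi, Hamel, Rocca and Schrage [12]. Recently, Han [13] obtained a gap function with an asymptotic error bound for weak minimizers on compact sets. We know of no earlier result on whether the set of minimizers can be eliminated from the second formula.

We study this question for Lipschitz compact-valued mappings from a complete separable metric space into $R^m$, $m\ge2$. We eliminate the minimizers under the domination property, and hence on compact spaces and for convex problems on reflexive spaces. In general no such formula exists. If $X$ is not σ-compact, no Borel rule can assign to each problem a scalar problem, on any complete separable metric space, which is generalized well-posed exactly when the original one is. The same holds for convex problems on every nonreflexive separable Banach space. Our examples have one or two minimizers, so retaining the compactness condition on $\operatorname{argmin}(X,I)$ from [6] does not help.

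The method is to compare descriptive complexities, with classical tools from [14]. The closest results of this kind known to us concern other objects. Kaufman [15] renormed nonreflexive spaces so that the norm-attaining functionals form a non-Borel set, and Becker [16] found sets of the second projective level in the theory of pointwise convergence. Our scalar function is a relaxed form of Benson's efficiency test [17].

Section 2 contains definitions and elementary facts. Section 3 gives the explicit scalarization. Section 4 constructs the examples. Section 5 determines the complexity of generalized well-posedness and the spaces on which scalarizations exist.

## 2 Preliminaries and Generalized Well-Posedness of $(X,I)$

Throughout, $(X,d)$ is a complete separable metric space with a dense sequence $\{p_i\}$, and $\mathbb N=\{1,2,\dots\}$. The space $Y=R^m$, $m\ge2$, is ordered by a closed convex pointed cone $C$. We fix $k_0\in\operatorname{int}C$, put $e=-k_0$, and give $Y$ the norm with unit ball $(C-k_0)\cap(k_0-C)$. Hausdorff distances are denoted by $h$. For nonempty compact $A,B\subset Y$, write $A\le_C B$ if $B\subset A+C$. The function of [7] is then
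$$G_e(A,B)=\min\{t\in R: A\le_C B+tk_0\}.$$

Let $I:X\to2^Y$ be $h$-continuous with nonempty compact values, and put $g(x,y)=G_e(I(x),I(y))$. The definition gives
$$g(x,x)=0,\qquad g(x,z)\le g(x,y)+g(y,z),\qquad |g(x,y)|\le h(I(x),I(y)).\tag{1}$$
In particular, $g$ is continuous. Write $x\preceq y$ if $g(x,y)\le0$, that is, if $I(x)\le_C I(y)$. Write $x\prec y$ if $x\preceq y$ holds and $y\preceq x$ fails. The set of minimizers is
$$M=\operatorname{argmin}(X,I)=\{v\in X:\text{there is no }x\prec v\}.$$
If $v\in M$, then $g(\cdot,v)\ge0$ by (1), and every $x\preceq v$ belongs to $M$.

**Definition 2.1** ([6]) *$(X,I)$ is generalized $k_0$-well-posed if $M\ne\emptyset$ and, whenever $z_n\in M$ and $g(x_n,z_n)\to0$, some subsequence of $\{x_n\}$ converges to a point of $M$.*

The condition $M\neq\emptyset$ is a standing assumption in [6]. A scalar problem $(Z,s)$ is *generalized well-posed* if every minimizing sequence has a subsequence converging to a minimizer [2].

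**Definition 2.2** *$(X,I)$ has the domination property if for each $y\in X$ there is $v\in M$ with $v\preceq y$. It is sharp if $M=\{v\}$ and $g(\cdot,v)\ge c\,d(\cdot,v)$ for some $c>0$. A point $v$ is regular if every sequence with $\limsup g(x_n,v)\le0$ has a convergent subsequence.*

A sharp problem is generalized $k_0$-well-posed, with a linear forcing function in the sense of [6, Theorem 3.2].

**Example 2.1** Let $C=R^2_+$, $k_0=(1,1)$ and $X=\{0\}\cup\mathbb N$. Put $I(0)=\{(2,-1)\}$ and $I(n)=\{(1/n,0)\}$. Then $M=\{0\}$. The problem is generalized $k_0$-well-posed but lacks the domination property.

We use the standard series construction of a strictly monotone utility function:
$$u(x)=\sum_{i=1}^\infty2^{-i}\arctan g(x,p_i).$$
This function is bounded and continuous.

**Lemma 2.1** **(i)** *$u(x)\le u(y)+\max\{g(x,y),0\}$.*

**(ii)** *If $z_n\preceq y_n$, $z_n\to v$ and $u(y_n)-u(z_n)\to0$, then $\limsup g(y_n,v)\le0$.*

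**(iii)** *If $x\prec y$, then $u(x)<u(y)$.*

**Proof.** Part (i) follows from (1). In (ii), every term of the series for $u(y_n)-u(z_n)$ is nonnegative, so every term tends to $0$. Hence $g(y_n,p_i)\to g(v,p_i)$ for each $i$, and
$$\limsup g(y_n,v)\le g(v,p_i)+g(p_i,v).$$
Now let $p_i$ approach $v$. Part (iii) follows from (i) and from (ii) for constant sequences. □

**Lemma 2.2** **(i)** *$(X,I)$ is generalized $k_0$-well-posed if and only if $M$ is nonempty and compact and all its points are regular.*

**(ii)** *If $X$ is compact, then $(X,I)$ has the domination property.*

**Proof.** (i) For necessity, use Definition 2.1 with $z_n=x_n$ and with $z_n=v$. For sufficiency, let $z_n\in M$ and $g(x_n,z_n)\to0$. Along a subsequence, $z_n\to v\in M$, and then $g(x_n,v)\to0$. A further subsequence of $\{x_n\}$ converges to some $x\preceq v$, and $x\in M$.

(ii) By Lemma 2.1(iii), a minimum point of $u$ on the compact set $\{x:x\preceq y\}$ belongs to $M$. □

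Let $\mathcal L(X)$ be the set of all $I$ with $h(I(x),I(y))\le d(x,y)$. The Lipschitz constant $1$ is only a normalization. With pointwise convergence, $\mathcal L(X)$ is a Polish space, since $I\mapsto(I(p_i))_i$ identifies it with a closed subset of a countable power of the space of nonempty compact sets. The functions $g$ and $u$ are jointly continuous in $I$ and their arguments. Put
$$\mathcal W(X)=\{I\in\mathcal L(X):(X,I)\text{ is generalized }k_0\text{-well-posed}\}.$$
Let $\Delta=\{0,1\}^{\mathbb N}$. A *continuous family* is a family $\{I_a\}_{a\in\Delta}$ in $\mathcal L(X)$ such that $\sup_xh(I_a(x),I_{a'}(x))\to0$ as $a'\to a$.

We recall some terminology from [14]. The $\Pi^0_3$ sets are the countable intersections of $F_\sigma$ sets. Analytic sets are projections of Borel sets, and their complements form the class $\Pi^1_1$. Projections of $\Pi^1_1$ sets form the class $\Sigma^1_2$, and their complements form the class $\Pi^1_2$. A set in a class $\Gamma$ is *$\Gamma$-complete* if every $\Gamma$ subset of $\Delta$ is a continuous preimage of it. In $\Delta$ there are $\Pi^0_3$ sets that are not $G_\delta$, $\Pi^1_1$ sets that are not Borel, and $\Pi^1_2$ sets that are not $\Sigma^1_2$.

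Let $Q\subset\Delta$ be the set of eventually zero sequences. We need the following facts from Sections 18, 23, 27, 34 and 36 of [14], respectively.

- **(F1)** (Arsenin–Kunugui) A Borel subset of a product of Polish spaces with σ-compact sections has a Borel projection.
- **(F2)** The set of $a\in\{0,1\}^{\mathbb N\times\mathbb N}$ with finitely many ones in each row is $\Pi^0_3$-complete.
- **(F3)** (Hurewicz) For each $\Pi^1_1$ set $P\subset\Delta$ there are nonempty compact sets $K_a\subset\Delta$, continuous in $a$, such that $a\in P$ if and only if $K_a\subset Q$.
- **(F4)** Every $\Pi^1_1$ set $D$ has a rank $\rho:D\to\omega_1$ such that, with $\rho=\omega_1$ off $D$, the relation "$x\in D$ and $\rho(x)<\rho(y)$" is $\Pi^1_1$.
- **(F5)** (Kondô) Every $\Pi^1_1$ subset of a product of Polish spaces contains a $\Pi^1_1$ set with the same projection and at most one point in each section.

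## 3 Scalarization under the Domination Property

For $\varepsilon>0$, define
$$u_\varepsilon(y)=\inf\{u(x):g(x,y)<\varepsilon\},\qquad b_\varepsilon=u-u_\varepsilon,\qquad b=\lim_{\varepsilon\downarrow0}b_\varepsilon .$$
The functions $b_\varepsilon$ are nonnegative and decrease to $b$ as $\varepsilon\downarrow0$. By continuity, the infimum may be restricted to the points $p_i$. Thus $b$ is obtained from $G_e$ by countably many operations, and it is a Borel function on $\mathcal L(X)\times X$.

**Lemma 3.1** **(i)** *If $\limsup g(y_n,y)\le0$ and $\varepsilon_n\downarrow0$, then $\limsup b(y_n)\le\limsup b_{\varepsilon_n}(y_n)\le b(y)$. In particular, $b$ is upper semi-continuous.*

**(ii)** *For each $y$ there is a sequence with $\limsup g(y_n,y)\le0$ and $b(y_n)\to0$.*

**(iii)** *Every zero of $b$ is a minimizer, and every regular minimizer is a zero of $b$.*

**Proof.** If $g(y',y)\le\delta$ and $\delta\ge0$, then (1) and Lemma 2.1(i) give
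$$u_\varepsilon(y')\ge u_{\varepsilon+\delta}(y),\qquad b_\varepsilon(y')\le b_{\varepsilon+\delta}(y)+\delta.\tag{2}$$
This proves (i). For (ii), choose $y_n$ with $g(y_n,y)<1/n$ and $u(y_n)<u_{1/n}(y)+1/n$. By (2),
$$b(y_n)\le u(y_n)-u_{1/n}(y_n)\le u_{1/n}(y)-u_{2/n}(y)+1/n\to0.$$

If $x\prec y$, then $b(y)\ge u(y)-u(x)>0$, which proves the first half of (iii). Let $y$ be a regular minimizer. The sequence just chosen has a cluster point $x\preceq y$. Then $y\preceq x$, so $u(y)=u(x)=\lim u(y_n)=u(y)-b(y)$. □

**Theorem 3.1** *The scalar problem $(X,b)$ is generalized well-posed if and only if $(X,I)$ is generalized $k_0$-well-posed and has the domination property. In this case the two problems have the same minimizers.*

**Proof.** By Lemma 3.1(ii), $\inf b=0$.

Let $(X,b)$ be generalized well-posed, and let $y\in X$. The sequence in Lemma 3.1(ii) has a cluster point $z$ with $b(z)=0$. Then $z\in M$ and $z\preceq y$, which is the domination property. If $y\in M$, then also $y\preceq z$, and $b(y)\le b(z)=0$ by (2). So $M=\{b=0\}$, and this set is compact. If $v\in M$ and $\limsup g(x_n,v)\le0$, then $b(x_n)\to0$ by Lemma 3.1(i). Hence $v$ is regular, and Lemma 2.2(i) applies.

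Conversely, assume the two properties of $(X,I)$. Lemmas 2.2(i) and 3.1(iii) give $M=\{b=0\}$. Let $b(y_n)\to0$, and choose $z_n\in M$ with $z_n\preceq y_n$. Then
$$0\le u(y_n)-u(z_n)\le b(y_n)\to0.$$
Along a subsequence, $z_n\to v\in M$, and $g(y_n,v)\to0$ by Lemma 2.1(ii). So a further subsequence of $\{y_n\}$ converges to a point of $M$. □

On a convex set, $I$ is called *$C$-convex* if $I(\lambda x+(1-\lambda)y)\le_C\lambda I(x)+(1-\lambda)I(y)$ for all $x,y$ and $\lambda\in[0,1]$.

**Corollary 3.1** *Suppose that $X$ is compact, or that $X$ is a closed convex subset of a separable reflexive Banach space and $I$ is $C$-convex. Then $(X,I)$ is generalized $k_0$-well-posed if and only if $(X,b)$ is generalized well-posed.*

**Proof.** It suffices to show that generalized $k_0$-well-posedness implies domination. The compact case is Lemma 2.2(ii).

In the convex case, each function $g(\cdot,y)$ is convex. Fix $v\in M$. Since $v$ is regular, $\{g(\cdot,v)\le\varepsilon\}$ is bounded for some $\varepsilon>0$. By convexity and $g(v,v)=0$, all sublevel sets of $g(\cdot,v)$ are bounded. Each set $\{x:x\preceq y\}$ is closed, convex and contained in $\{g(\cdot,v)\le g(y,v)\}$, so it is weakly compact. Hence every chain has a lower bound, and Zorn's lemma gives a minimizer below $y$. □

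## 4 Families of Well-Posed and Ill-Posed Problems

Choose a two-dimensional subspace of $Y$ containing $k_0$. In suitable coordinates it is $R^2$, its intersection with $C$ is $R^2_+$, and $k_0=(1,1)$. All mappings $I$ in this section take their values in this plane.

We first build vector problems $(F,f)$, where $F\subset X$ is closed and $f$ takes values in $R^q$, $q\in\{2,3\}$. These carry the componentwise order, and Definitions 2.1 and 2.2 apply to them with
$$g_f(x,y)=\max_i\,(f_i(x)-f_i(y)).$$
The next lemma converts them into set problems by the usual exact penalization.

**Lemma 4.1** *Let $f:X\to R^q$ be Lipschitz. To each nonempty closed $F\subset X$, with $f_1+f_2\le2f_3$ on $F$ if $q=3$, one can assign $I_F\in\mathcal L(X)$ with the following properties.*

**(i)** *The values of $I_F$ are points if $q=2$, and possibly degenerate segments if $q=3$. On $F\times F$, its function $g$ is a positive multiple of $g_f$.*

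**(ii)** *$(X,I_F)$ and $(F,f)$ have the same minimizers, and one is generalized well-posed if and only if the other is. If $(F,f)$ is sharp, so is $(X,I_F)$.*

**(iii)** *$\sup_xh(I_F(x),I_{F'}(x))\le h(F,F')$.*

**(iv)** *If $X$ is a Banach space, $f$ is linear and $F$ is convex, then $I_F$ is $C$-convex.*

**Proof.** After rescaling, the components of $f$ are $1$-Lipschitz. Put $\tilde f=f+d(\cdot,F)w$, where $w=(2,2)$ or $w=(2,2,4)$. For $x\in X$ choose $x'\in F$ with $d(x,x')\le\frac32d(x,F)$. Then
$$\tilde f_i(x)\ge f_i(x')+\tfrac13d(x,x')\quad\text{for all }i.$$
Hence $(X,\tilde f)$ and $(F,f)$ have the same minimizers. For each minimizer $v$,
$$g_{\tilde f}(x,v)\ge g_f(x',v)+\tfrac13d(x,x'),$$
and both terms on the right are nonnegative. So well-posedness and sharpness pass from $(F,f)$ to $(X,\tilde f)$. Well-posedness passes back by restriction. If $q=2$, put $I_F=\{\tilde f/15\}$.

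Let $q=3$. For $y\in R^3$ with $y_1+y_2\le2y_3$, let $S(y)$ be the segment joining $(y_1,2y_3-y_1)$ to $(2y_3-y_2,y_2)$. Then
$$S(y)+R^2_+=\{r\in R^2:r_1\ge y_1,\ r_2\ge y_2,\ (r_1+r_2)/2\ge y_3\},\tag{3}$$
and each of the three bounds is attained on $S(y)$. Therefore
$$G_e(S(y),S(y'))=\max_i(y_i-y_i'),\qquad h(S(y),S(y'))\le3\max_i|y_i-y_i'|.$$
The function $2f_3-f_1-f_2$ is $4$-Lipschitz and nonnegative on $F$, so $\tilde f_1+\tilde f_2\le2\tilde f_3$ on $X$. Put $I_F=S(\tilde f/15)$.

In both cases $g=g_{\tilde f}/15$, which gives (i) and (ii). The components of $\tilde f$ are $5$-Lipschitz and change by at most $4h(F,F')$ when $F$ is replaced by $F'$. This gives $I_F\in\mathcal L(X)$ and (iii). Under the hypotheses of (iv) these components are convex, and $C$-convexity follows, by (3) when $q=3$. □

Let $\Lambda$ be the countable alphabet whose letters are the nonempty finite binary words and one further symbol $*$. Let $|\lambda|$ be the length of the word $\lambda$, with $|*|=1$. Put $\Omega=\Lambda^{\mathbb N}$, and write $\omega|k$ for the first $k$ letters of $\omega$. Two points whose longest common prefix has $k$ letters are at distance $2^{-k}$. Words of length one identify $\Delta$ with a subset of $\Omega$.

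Let $\pi:\Omega\to\Delta$ concatenate the letters, reading $*$ as $0$. It is uniformly continuous and is the identity on $\Delta$. A *scale* is a function
$$\tau(\xi)=\sum_i\theta_i\xi_i\quad(\xi\in\Delta),\qquad 0<\theta_1\le\tfrac12,\quad0<\theta_{i+1}\le\theta_i/3 .$$
It maps $\Delta$ continuously into $[0,1]$ and is strictly increasing for the lexicographic order.

The next lemma adds a Lipschitz estimate to the classical embeddings of Cantor and Hurewicz (see [14, Sections 6 and 7]).

**Lemma 4.2** *Let $X$ be uncountable and $\Omega'=\Delta$, or let $X$ be not σ-compact and $\Omega'=\Omega$. There are a uniformly continuous homeomorphism $j$ of $\Omega'$ onto a closed bounded subset of $X$, a scale $\tau$ and $\delta>0$ such that*
$$|\tau(\pi\omega)-\tau(\pi\omega')|\le d(j\omega,j\omega'),\qquad d(j\omega,j\omega')\ge\delta\ \text{ if }\omega_1\ne\omega_1'.$$

**Proof.** In the first case, let $X_0$ be a nonempty perfect subset of $X$.

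In the second case, let $O$ be the union of all open sets contained in σ-compact subsets of $X$, and put $X_0=X\setminus O$. By the Lindelöf property, $O$ is contained in a σ-compact set, so $X_0\neq\emptyset$. No ball of $X_0$ is totally bounded, for otherwise its center would belong to $O$.

Choose $x_\emptyset\in X_0$ and put $r_\emptyset=1$. Suppose $x_\sigma$ and $r_\sigma$ are given for a finite string $\sigma$ of letters of $\Omega'$. In both cases we can choose $0<\delta_\sigma\le r_\sigma/2$ and points $x_{\sigma\lambda}\in X_0\cap B(x_\sigma,r_\sigma/2)$, one for each letter $\lambda$, at mutual distances at least $3\delta_\sigma$. Put $r_{\sigma\lambda}=\delta_\sigma$.

The closed balls $\bar B(x_\sigma,r_\sigma)$ are nested along each $\omega$, so $j(\omega)=\lim_kx_{\omega|k}$ exists. If the longest common prefix $\sigma$ of $\omega\ne\omega'$ has $k$ letters, then
$$\delta_\sigma\le d(j\omega,j\omega')\le2^{1-k}.$$
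If $j(\omega^n)$ converges, the lower bound shows by induction on $k$ that $\omega^n|k$ is eventually constant. So $j$ is a closed embedding. Put $\delta=\delta_\emptyset$.

Let $\ell(\sigma)$ be the sum of the lengths of the letters of $\sigma$. For each $i$, only finitely many $\sigma$ satisfy $\ell(\sigma)<i$. Hence there is a scale with $\theta_i\le\frac23\delta_\sigma$ whenever $\ell(\sigma)<i$. For $\omega,\omega',\sigma$ as above,
$$|\tau(\pi\omega)-\tau(\pi\omega')|\le\sum_{i>\ell(\sigma)}\theta_i\le\tfrac32\theta_{\ell(\sigma)+1}\le\delta_\sigma.\qquad\square$$

**Lemma 4.3** *Let $P\subset\Delta$ be $\Pi^1_2$. There are closed sets $\Omega_a\subset\Omega$, $h$-continuous in $a\in\Delta$, and sets $U_a\subset\Delta$ such that:*

**(i)** *$U_a$ is empty for $a\in P$ and is a singleton for $a\notin P$;*

**(ii)** *$\Omega_a$ contains $\Delta$ and $o=(*,*,\dots)$, and no other point of $\Omega_a$ begins with $*$;*

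**(iii)** *if $\xi\in U_a$, then $\Omega_a\cap\pi^{-1}(\xi)=\{\xi\}$;*

**(iv)** *if $\xi\in\Delta\setminus U_a$ and $n\ge2$, then some $\omega\in\Omega_a\cap\pi^{-1}(\xi)$ has $|\omega_1|=n$.*

**Proof.** The space $\Delta\setminus Q$ is homeomorphic to $\mathbb N^{\mathbb N}$. By (F5), there is a $\Pi^1_1$ set $U\subset\Delta\times(\Delta\setminus Q)$ whose sections $U_a$ satisfy (i). Its complement in $\Delta\times\Delta$ is analytic, and so is the projection of a closed set $H_0\subset\Delta\times\Delta\times\mathbb N^{\mathbb N}$. Define the closed set
$$H=\{(a,\omega):\omega\text{ contains no }*,\ (a,\pi\omega,(|\omega_2|,|\omega_3|,\dots))\in H_0\}.$$
Let $\Omega_a$ consist of $\Delta$, $o$, the section $H_a$, and all padded points
$$(\omega_1,\dots,\omega_k,*,*,\dots),\quad\text{where }k\ge1,\ (a',\omega)\in H,\ a'|k=a|k .$$

Property (ii) is clear. The map $\pi$ sends $o$ and the padded points into $Q$, and sends $H_a$ into $\Delta\setminus U_a$. This gives (iii). For (iv), choose $\beta$ with $(a,\xi,\beta)\in H_0$ and cut $\xi$ into words of lengths $n,\beta_1,\beta_2,\dots$.

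To prove closedness, let a sequence of padded points converge to $\omega$. If $\omega$ contains $*$, the sequence is eventually constant. Otherwise, for each $k$ there is $(a',\omega')\in H$ with $a'|k=a|k$ and $\omega'|k=\omega|k$. Then $\omega\in H_a$.

Finally, let $a|k=a''|k$ and $\omega\in\Omega_a$. Then $\Omega_{a''}$ contains $\omega$ or $(\omega_1,\dots,\omega_k,*,*,\dots)$. By symmetry, $h(\Omega_a,\Omega_{a''})\le2^{-k}$. □

Given a scale $\tau$, define $\phi:\Omega\to R^3$ by
$$\phi(\omega)=\begin{cases}(2,2,2),&\omega_1=*,\\ \big(t^2,\ (1-t)^2,\ 3+1/|\omega_1|\big),\quad t=\tau(\pi\omega),&\omega_1\ne*.\end{cases}$$
It is bounded and uniformly continuous, and $\phi_1+\phi_2\le2\phi_3$. For a Borel probability measure $\mu$, write $\phi(\mu)=\int\phi\,d\mu$. Put $T_a=\{o\}\cup U_a$.

**Lemma 4.4** *Let $\mu$ be a Borel probability measure on $\Omega_a$.*

**(i)** *If $\eta\in T_a$ and $\phi(\mu)\le\phi(\eta)$, then $\mu$ is the unit mass at $\eta$.*

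**(ii)** *If $\omega\in\Omega_a\setminus T_a$, then $\phi(\omega)-(0,0,c)\in\phi(\Omega_a)$ for some $c>0$.*

**(iii)** *If $\xi\in U_a$, there are $\omega^n\in\Omega_a$ with $\phi(\omega^n)\to\phi(\xi)-(0,0,1)$.*

**(iv)** *If $\mu$ is not a unit mass at a point of $T_a$, there is $y\in\operatorname{conv}\phi(\Omega_a)$ with $y\le\phi(\mu)$ and $y\ne\phi(\mu)$.*

**Proof.** (i) For $\eta=o$, note that $\phi_3(o)=2$ and $\phi_3>3$ elsewhere on $\Omega_a$. For $\eta\in U_a$, put $r=\tau(\eta)$ and use the identity
$$(1-r)t^2+r(1-t)^2=(t-r)^2+r(1-r).$$
Together with Lemma 4.3(iii), it shows that $\eta$ is the only minimum point of $(1-r)\phi_1+r\phi_2$ on $\Omega_a$. Integration gives the assertion.

(ii) By Lemma 4.3(iii), $\pi\omega\notin U_a$. Apply Lemma 4.3(iv) with $n>|\omega_1|$.

(iii) Take $\xi^n\to\xi$ in $\Delta$ with $\xi^n\ne\xi$. By Lemma 4.3(iv), there are $\omega^n\in\Omega_a$ with $\pi\omega^n=\xi^n$ and $|\omega^n_1|=n+1$.

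(iv) Suppose first that $\mu(\Omega_a\setminus T_a)>0$. In finite dimensions, the mean of a bounded random vector lies in the convex hull of its range. So the mean of $\phi$ over $\Omega_a\setminus T_a$ is a finite convex combination of values $\phi(\omega)$ with $\omega\in\Omega_a\setminus T_a$. Lowering these values by (ii) gives $y$.

Otherwise $U_a=\{\xi\}$, and $\mu$ has mass $\lambda\in(0,1)$ at $\xi$ and mass $1-\lambda$ at $o$. Write $\phi(\xi)-\phi(o)=(c_1,c_2,2)$, where $c_1,c_2<0$. Choose $\lambda<\lambda'<\min\{1,2\lambda\}$. With $\omega^n$ from (iii),
$$(1-\lambda')\phi(o)+\lambda'\phi(\omega^n)\to\phi(o)+\lambda'(c_1,c_2,1).$$
Every coordinate of this limit is strictly smaller than that of $\phi(\mu)=\phi(o)+\lambda(c_1,c_2,2)$. A term with large $n$ gives $y$. □

**Theorem 4.1** *Suppose that $X$ is not σ-compact, and let $P\subset\Delta$ be $\Pi^1_2$. There is a continuous family $\{I_a\}$, whose values are plane segments, such that:*

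**(i)** *if $a\in P$, then $(X,I_a)$ is sharp;*

**(ii)** *if $a\notin P$, then $(X,I_a)$ has exactly two minimizers, and for one of them, $v$, there is a sequence with $g(x_n,v)\to0$ and $\liminf d(x_n,M)>0$.*

*In particular, $I_a\in\mathcal W(X)$ if and only if $a\in P$. If $X$ is a nonreflexive separable Banach space, all $I_a$ can be chosen $C$-convex.*

**Proof.** *The general case.* Take $j$ and $\tau$ from Lemma 4.2. If $\omega_1=\omega_1'$, the components of $\phi(\omega)-\phi(\omega')$ are at most $2d(j\omega,j\omega')$ in absolute value. Otherwise they are at most $2\le(2/\delta)d(j\omega,j\omega')$. So $\phi\circ j^{-1}$ is Lipschitz, and it extends componentwise to a Lipschitz mapping $f:X\to R^3$.

The sets $F_a=j(\Omega_a)$ are closed, bounded and $h$-continuous in $a$. By Lemma 4.4(i) and (ii), $\operatorname{argmin}(F_a,f)=j(T_a)$.

If $a\in P$, this set is $\{j(o)\}$. Since $f_3-f_3(j(o))\ge1$ on the rest of the bounded set $F_a$, the problem $(F_a,f)$ is sharp.

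If $U_a=\{\xi\}$, put $v=j(\xi)$ and $x_n=j(\omega^n)$, with $\omega^n$ from Lemma 4.4(iii). Then $g_f(x_n,v)\to0$. Moreover $f_3(x_n)\to3$, whereas $f_3$ equals $2$ and $4$ at the two minimizers. As $f_3$ is Lipschitz, $x_n$ eventually stays at a fixed positive distance from both. Lemma 4.1 now gives the family $I_a=I_{F_a}$.

*The convex case.* Write $X=R^3\oplus E$, where $E$ is closed and nonreflexive, and let $f$ be the projection onto $R^3$. Choose $\psi\in E^*$ of norm one. The closed convex set
$$\{z\in E:\psi(z)=1,\ \|z\|\le2\}$$
contains a translate of a ball of the nonreflexive space $\ker\psi$, so it is not weakly compact. A bounded set that is bounded away from zero and is not relatively weakly compact contains a basic sequence [18, Theorem 1.5.6]. Thus there is a bounded basic sequence $\{z_\sigma\}$ with $\psi(z_\sigma)=1$, which we index by the nonempty finite strings over $\Lambda$.

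Take any scale $\tau$ and put
$$j(\omega)=\phi(\omega)+\sum_{k\ge1}2^{-k}z_{\omega|k},\qquad F_a=\overline{\operatorname{conv}}\,j(\Omega_a).$$
The map $j$ is bounded and uniformly continuous, so $F_a$ is $h$-continuous in $a$. Also $f_1+f_2\le2f_3$ on $F_a$.

We claim that every $x\in F_a$ equals $j(\mu)=\int j\,d\mu$ for some probability measure $\mu$ on $\Omega_a$. Write $x=\lim j(\mu_n)$ with finitely supported $\mu_n$. Let $N_\sigma$ be the set of points of $\Omega$ that begin with $\sigma$. The coefficient functionals of a basic sequence are continuous. Hence the limits $c_\sigma=\lim_n\mu_n(N_\sigma)\ge0$ exist, and the $E$-component of $x$ has coefficient $2^{-k}c_\sigma$ at $z_\sigma$ for $\sigma\in\Lambda^k$. Applying $\psi$ to its expansion gives
$$\sum_{k\ge1}2^{-k}\sum_{\sigma\in\Lambda^k}c_\sigma=1 .$$
By Fatou's lemma each inner sum is at most $1$, so each equals $1$. Fatou's lemma also gives $c_\sigma\ge\sum_\lambda c_{\sigma\lambda}$, and summation over $\sigma\in\Lambda^k$ forces equality.

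By Kolmogorov's extension theorem, there is a probability measure $\mu$ on $\Omega$ with $\mu(N_\sigma)=c_\sigma$. It is carried by the closed set $\Omega_a$, because $c_\sigma=0$ when $N_\sigma$ misses $\Omega_a$. Scheffé's lemma gives $\sum_{\sigma\in\Lambda^k}|\mu_n(N_\sigma)-c_\sigma|\to0$ for every $k$. Since $j$ is bounded and uniformly continuous, $j(\mu_n)\to j(\mu)$. This proves the claim.

We have $f(j(\mu))=\phi(\mu)$ and $f(F_a)\supset\operatorname{conv}\phi(\Omega_a)$. By Lemma 4.4(i) and (iv), $\operatorname{argmin}(F_a,f)=j(T_a)$. If $D$ is the diameter of $j(\Omega)$, then
$$\|j(\mu)-j(o)\|\le D\,(1-\mu\{o\})\le D\,(\phi_3(\mu)-2).$$
So $(F_a,f)$ is sharp when $a\in P$. For $a\notin P$, the sequence $x_n=j(\omega^n)$ works as before. Lemma 4.1, including part (iv), completes the proof. □

On smaller spaces, single-valued mappings give the lower bounds that we need.

**Proposition 4.1** *Let $X$ be uncountable. Suppose that $P\subset\Delta$ is $\Pi^0_3$, or that $P$ is $\Pi^1_1$ and $X$ is not compact. Then there is a continuous family of single-valued mappings such that $I_a\in\mathcal W(X)$ if and only if $a\in P$.*

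**Proof.** Take $j:\Delta\to X$ and $\tau$ from Lemma 4.2. By Lipschitz extension and Lemma 4.1, it suffices to construct vector problems $(F_a,f)$ with one Lipschitz mapping $f$ into $R^2$ and $h$-continuous closed sets $F_a$.

*The $\Pi^0_3$ case.* We may take $P$ to be the set in (F2). Put
$$\alpha_i=0^{i-1}1000\cdots,\qquad\beta_i=0^i111\cdots,\qquad J_i=[\tau(\beta_i),\tau(\alpha_i)].$$
The intervals $J_i$ are disjoint, accumulate only at $0$, and meet $\tau(\Delta)$ only in their endpoints. Let $\chi(t)$ be the Lebesgue measure of $[0,t]\setminus\bigcup_iJ_i$, and put
$$f(j\xi)=\big(\tau(\xi),-\chi(\tau(\xi))\big).$$
This mapping is Lipschitz. For $\xi\ne\xi'$, we have $f(j\xi)\le f(j\xi')$ exactly when $(\xi,\xi')=(\beta_i,\alpha_i)$ for some $i$.

Let $K_a$ consist of the zero sequence, all $\alpha_i$ and $\beta_i$, and the points $0^{i-1}10^{k-1}1000\cdots$ with $a(i,k)=1$. The sets $F_a=j(K_a)$ are compact and $h$-continuous in $a$. All points of $F_a$ except the $j(\alpha_i)$ are minimizers. So the set of minimizers is closed exactly when each row of $a$ has finitely many ones. Lemma 2.2(i) finishes this case.

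*The $\Pi^1_1$ case.* Take $K_a$ from (F3). Since $X$ is not totally bounded and $j(\Delta)$ is compact, there is a countably infinite uniformly discrete set $N\subset X$ at positive distance from $j(\Delta)$. Label its points $v_0$ and $v_{\eta,n}$, where $\eta\in Q$ and $n\in\mathbb N$.

Each $\eta\in Q$ is the lexicographically least point of a cylinder. So there is $\varepsilon_\eta\in(0,1]$ such that $[\tau(\eta)-\varepsilon_\eta,\tau(\eta))$ misses $\tau(\Delta)$. Define the bounded Lipschitz mapping
$$f(j\xi)=(\tau(\xi),-\tau(\xi)),\quad f(v_0)=(2,-2),\quad f(v_{\eta,n})=\Big(\tau(\eta)-\frac{n\varepsilon_\eta}{n+1},\,-\tau(\eta)\Big),$$
and put $F_a=j(K_a)\cup N$.

We have $v_{\eta,n+1}\prec v_{\eta,n}\prec j\eta$, and $v_{\eta,n}\preceq j\xi$ only for $\xi=\eta$. Hence the minimizers form the set $\{v_0\}\cup j(K_a\setminus Q)$. If $K_a\subset Q$, the problem is well-posed, because $g_f(x,v_0)\ge1$ for $x\in F_a\setminus\{v_0\}$. If $\xi\in K_a\setminus Q$, choose $\eta_n\in Q$ with $\eta_n\to\xi$. Then $g_f(v_{\eta_n,n},j\xi)\to0$, so the minimizer $j\xi$ is not regular. □

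## 5 Complexity and Criteria for the Existence of Scalarizations

The following lemma is classical. We include the rank argument for convenience.

**Lemma 5.1** *If $W$ is Polish and $B\subset W\times X$ is Borel, then $\{w:B_w\text{ is nonempty and compact}\}$ is $\Pi^1_1$.*

**Proof.** Embed $X$ as a $G_\delta$ set in a compact metric space $\hat X$ with base $\{V_n\}$. Let $\rho$ be a rank as in (F4) on the $\Pi^1_1$ set $D=\{(w,n):V_n\cap B_w=\emptyset\}$. Call $V_n$ admissible for $w$ if $(w,n)\in D$ and every finite basic cover of $\hat X$ has a member $V_k$ with $\rho(w,n)<\rho(w,k)$. This is a $\Pi^1_1$ relation.

The admissible sets never cover $\hat X$, as one sees from a member of largest rank in a finite subcover. If $B_w\ne\emptyset$, every $V_n$ that misses $B_w$ is admissible. Hence $B_w$ is nonempty and compact if and only if each point of $\hat X\setminus B_w$ lies in an admissible set. This condition is $\Pi^1_1$. □

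**Theorem 5.1** *Let $X$ be uncountable. Then $\mathcal W(X)$ is*

**(i)** *$\Pi^0_3$-complete if $X$ is compact;*

**(ii)** *$\Pi^1_1$-complete if $X$ is σ-compact but not compact;*

**(iii)** *$\Pi^1_2$-complete if $X$ is not σ-compact.*

**Proof.** Theorem 4.1 and Proposition 4.1 give the lower bounds. We prove the upper bounds.

(i) By compactness, $b(y)=u(y)-\min\{u(x):x\preceq y\}$, and this is upper semi-continuous in $I$. The function $b_\varepsilon(y)$ is lower semi-continuous in $(I,y)$, since $b_\varepsilon(y)>r$ means that some $x$ satisfies two strict inequalities. Therefore
$$\forall n\ \exists k\ \forall y\in X:\quad b(y)\ge1/k\ \text{ or }\ b_{1/k}(y)\le1/n\tag{4}$$
defines a $\Pi^0_3$ subset of $\mathcal L(X)$.

Suppose (4) holds, $b(y_i)\to0$ and $y_i\to y$. For each $n$ and the corresponding $k$,
$$b(y)\le b_{1/k}(y)\le\liminf_ib_{1/k}(y_i)\le1/n.$$
So $(X,b)$ is generalized well-posed.

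Suppose (4) fails for some $n$. Then there are $y_k$ with $b(y_k)<1/k$ and $b_{1/k}(y_k)>1/n$. By Lemma 3.1(i), every cluster point $y$ has $b(y)\ge1/n$, so $(X,b)$ is not generalized well-posed. By Corollary 3.1, (4) defines $\mathcal W(X)$.

(ii) and (iii). A point $v$ is regular if and only if
$$\forall n\ \exists k\ \forall i:\quad g(p_i,v)<1/k\ \Rightarrow\ \min_{l\le k}d(p_i,p_l)\le1/n.\tag{5}$$
Indeed, by density, (5) makes every sequence with $\limsup g(x_i,v)\le0$ totally bounded. If (5) fails for some $n$, there are $x_k$ with $g(x_k,v)<1/k$ and $d(x_k,p_l)>1/n$ for $l\le k$. This sequence has no cluster point.

By Lemma 3.1(iii), the set $R_I$ of regular minimizers is the set of regular zeros of $b$. So "$v\in R_I$" is Borel in $(I,v)$. By Lemma 2.2(i), $I\in\mathcal W(X)$ if and only if $R_I$ is nonempty and compact and
$$\forall v\in X:\quad v\in R_I\ \text{ or }\ \exists x\ (x\prec v).\tag{6}$$
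The first condition is $\Pi^1_1$ by Lemma 5.1, and (6) is $\Pi^1_2$. The relation $x\prec v$ is $F_\sigma$ in $(I,x,v)$. If $X$ is σ-compact, its projection along $x$ is again $F_\sigma$, and (6) is $\Pi^1_1$. □

Scalar well-posedness has different upper bounds.

**Lemma 5.2** *Let $Z$ be a complete separable metric space and $s:\Delta\times Z\to R$ a Borel function. Let $P$ be the set of $a$ for which $(Z,s_a)$ is generalized well-posed. Then:*

**(i)** *$P$ is $\Sigma^1_2$;*

**(ii)** *$P$ is Borel if all $s_a$ are upper semi-continuous, or if $Z$ is σ-compact and all $s_a$ are lower semi-continuous;*

**(iii)** *$P$ is $G_\delta$ if all $s_a$ are lower semi-continuous and $a\mapsto s_a$ is continuous for uniform convergence.*

**Proof.** (i) We have $a\in P$ if and only if there are $r\in R$ and a nonempty compact $K\subset Z$ such that $s_a\ge r$ on $Z$, $s_a=r$ on $K$, and
$$\forall n\ \exists k\ \forall z:\quad s_a(z)<r+1/k\ \Rightarrow\ d(z,K)<1/n .$$
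These conditions are $\Pi^1_1$ in $(a,r,K)$, and the nonempty compact sets form a Polish space.

(ii) and (iii). For open $V\subset Z$ put $\iota_a(V)=\inf_Vs_a$, with $\iota_a(\emptyset)=+\infty$. Let $\{z_l\}$ be dense in $Z$, and put $O_{n,k}=\{z:\min_{l\le k}d(z,z_l)>1/n\}$. Consider the condition
$$\iota_a(Z)>-\infty\quad\text{and}\quad\forall n\ \exists k:\ \iota_a(O_{n,k})>\iota_a(Z).\tag{7}$$
As for (5), it says that the infimum is finite and every minimizing sequence has a convergent subsequence.

For lower semi-continuous $s_a$, (7) is therefore equivalent to $a\in P$. Under the hypotheses of (iii), it is a $G_\delta$ condition. If $Z$ is σ-compact, the sets $V\cap\{s_a<r\}$ are σ-compact. Then $\iota_a(V)$ is Borel in $a$ by (F1), and so is (7).

For upper semi-continuous $s_a$, the infimum $\iota_a(V)$ may be taken over the $z_l\in V$, so (7) is again Borel. The limits of minimizing sequences form the closed set
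$$L_a=\{z:\iota_a(V)=\iota_a(Z)\text{ for every basic open }V\ni z\}.$$
The relation $z\in L_a$ is Borel, and $L_a$ is compact under (7). Given (7), we have $a\notin P$ exactly when the σ-compact set $L_a\cap\{s_a>\iota_a(Z)\}$ is nonempty. This is a Borel condition by (F1). □

**Definition 5.1** *A scalarization of a class $\mathcal A\subset\mathcal L(X)$ consists of a complete separable metric space $Z$ and a function $s:\mathcal A\times Z\to R$ such that, for each $I\in\mathcal A$, $I\in\mathcal W(X)$ if and only if $(Z,s_I)$ is generalized well-posed. It is Borel if $s$ is a Borel function.*

No relation is required between $Z$ and $X$, or between the two sets of minimizers. Every real-valued formula built from $d$, $G_e$ and values of $I$ by Borel operations and countable infima, suprema and limits is Borel in this sense.

**Theorem 5.2** **(i)** *$\mathcal L(X)$ has a Borel scalarization if and only if $X$ is σ-compact.*

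**(ii)** *If $X$ is a separable Banach space, the class of $C$-convex members of $\mathcal L(X)$ has a Borel scalarization if and only if $X$ is reflexive.*

**(iii)** *In the negative cases of (i) and (ii), there is no Borel scalarization even of the subclass of segment-valued mappings with one or two minimizers.*

**(iv)** *Let $X$ be uncountable. Then $\mathcal L(X)$ has a Borel scalarization with all $s_I$ upper semi-continuous if and only if $X$ is compact. If $X$ is not compact, it also has no Borel scalarization with $Z$ σ-compact and all $s_I$ lower semi-continuous.*

**(v)** *If $X$ is uncountable, $\mathcal L(X)$ has no scalarization by lower semi-continuous functions for which $I\mapsto s_I$ is continuous with respect to uniform convergence on both sides.*

**Proof.** We begin with the negative assertions. Apply Theorem 4.1 to a $\Pi^1_2$ set $P$ that is not $\Sigma^1_2$. For a Borel scalarization $s$, the function $(a,z)\mapsto s(I_a,z)$ would be Borel, and its scalar problem would be generalized well-posed exactly for $a\in P$. This contradicts Lemma 5.2(i), and proves (iii) and the necessity in (i) and (ii).

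For the negative assertions of (iv), use Proposition 4.1 with a non-Borel $\Pi^1_1$ set, and Lemma 5.2(ii). For (v), use a $\Pi^0_3$ set that is not $G_\delta$, and Lemma 5.2(iii). In this last case the composed function is jointly lower semi-continuous, hence Borel.

For sufficiency in (ii) and (iv), take $Z=X$ and $s_I=b$, and use Corollary 3.1 and Lemma 3.1(i).

Finally, let $X$ be σ-compact. The proof of Theorem 5.1 shows that "$v\in M$" is $G_\delta$ in $(I,v)$. On $Z=X\times X$, define the Borel function
$$s_I(x,v)=\begin{cases}g(x,v),&v\in M,\\1,&v\notin M.\end{cases}$$
If $M\ne\emptyset$, its minimizers are the pairs with $v\in M$ and $x\preceq v$. Its minimizing sequences are those with $v_n\in M$ eventually and $g(x_n,v_n)\to0$. By Definition 2.1 and Lemma 2.2(i), it is generalized well-posed exactly when $I\in\mathcal W(X)$. If $M=\emptyset$, then $X$ is not compact by Lemma 2.2(ii), and the constant function $s_I$ is not generalized well-posed. □

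**Corollary 5.1** *Let $X$ be not σ-compact. Consider the assertion that $\{a:I_a\in\mathcal W(X)\}$ is measurable, for the completed coin-tossing measure on $\Delta$, for every continuous family. If ZFC is consistent, this assertion is independent of ZFC. The same holds for $C$-convex families on a nonreflexive separable Banach space.*

**Proof.** By Theorems 4.1 and 5.1, the sets in question are exactly the $\Pi^1_2$ subsets of $\Delta$. Under the axiom of constructibility, one of them is nonmeasurable. Under Martin's axiom and the negation of the continuum hypothesis, all of them are measurable [19, Chapters 25 and 26]. □

**Remark 5.1** **(1)** The class $\Sigma^1_2$ is closed under countable unions, countable intersections and projections. So the obstruction in Theorem 5.2(iii) remains if one uses countably many scalar problems, adds $\Sigma^1_2$ side conditions, or asks for well-posedness at some value of a parameter in a Polish space, with jointly Borel dependence.

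**(2)** For $m=2$, the segments in Theorem 4.1 cannot be replaced by points. To see this, let $I=\{f\}$ with $C=R^2_+$. A point that is not a weak minimizer is strictly dominated by some $p_i$. If $v$ is a weak minimizer and $x\prec v$, then $f(x)$ and $f(v)$ share a coordinate, say $f_1(x)=f_1(v)=c$. By weak minimality, the intervals $(f_2(x),f_2(v))$ belonging to different levels $c$ are disjoint. So only countably many levels occur, and likewise with the coordinates exchanged.

On each such level, choose a minimizing sequence for the other coordinate. Together with the $p_i$, these form one sequence $\{x_n\}$ such that every $v\notin M$ has some $x_n\prec v$. Thus (6) is equivalent to
$$\exists\{x_n\}\ \forall v:\quad v\in R_I\ \text{ or }\ \exists n\ (x_n\prec v).$$
Hence generalized well-posedness of single-valued plane problems is a $\Sigma^1_2$ property. When $X$ is not σ-compact, it is strictly less complex than that of plane set-valued problems.
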